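# Almost-everywhere convergence and equilibrium selection for fictitious play in conservative games

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2012) showed that if a two-person game has the parallel property and its completely mixed equilibria form a set of codimension 2, then one equilibrium attracts all cyclic paths of continuous-time fictitious play. We treat higher codimension, non-cyclic paths, and a weaker balance condition, for games with a completely mixed equilibrium and without duplicate strategies. Suppose that the game is balanced and has a conserved energy, as zero-sum games do. Then every cyclic path and almost every path converges to a point, and the mean limit of paths starting near the equilibrium set is given by explicit cone volumes. In codimension 2, if a cyclic path exists, this mean equilibrium attracts all paths that start outside the equilibrium set. For zero-sum games of codimension 2 it does so in discrete time as well. In higher codimension, a symmetric zero-sum game with a continuum of equilibria, in which each strategy is somewhere the unique best response, generically has no equilibrium attracting all such paths.

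*Journal of Economic Literature* classification numbers: C72, C73.

**Key words** Continuous-Time Fictitious Play, Equilibrium Selection, Ergodic Theorem, Cone-Volume Measure.

## 1 Introduction

Under fictitious play (Brown, 1951), each player responds optimally to the average of the opponent's past choices. In a zero-sum game these averages approach the set of equilibria (Robinson, 1951). For the continuous-time process, abbreviated CFP, the distance to this set is of order $1/t$ (Hofbauer, 1995, Harris, 1998). When there is a continuum of equilibria, these results leave open whether a path has a limit, and which limit it has.

The closest positive result is Theorem 3 of Berger (2012). It concerns games with the *parallel property* whose completely mixed equilibria form a set of codimension 2, and it says that a single equilibrium attracts all cyclic CFP paths. The proof uses projective geometry and does not identify this equilibrium, which had been computed for 2×2 role games in Berger (2001). In the opposite direction, Moon (2026) shows that discrete fictitious play started outside a player's set of optimal strategies has no limit if that set has positive measure and is completely mixed, and no action is strictly dominated. For generic zero-sum games with a unique, completely mixed equilibrium, van Strien (2011) relates CFP to a volume-preserving Hamiltonian flow, whose ergodic properties are discussed by Ostrovski and van Strien (2011).

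Our starting point is that the parallel property makes the flow of cumulative payoffs incompressible, in any dimension and whether or not the game is zero-sum. It is even enough that the flow preserve a density which is constant on each best response region. We call such games *balanced*. For games with a completely mixed equilibrium and without duplicate strategies we prove the following.

- In a balanced game of any codimension $d\ge2$, consider the paths whose distance to the completely mixed equilibria is $O(1/t)$. Almost all of them, and all cyclic ones, converge to a point. In a zero-sum game the condition on the distance holds for every path.
- In a balanced game with a conserved energy, the mean limit is an explicit equilibrium. In a zero-sum game it depends on the equilibrium set alone.
- In a balanced game of codimension 2 with a cyclic path, this equilibrium attracts every path starting outside the equilibrium set. Moreover, in codimension 2 a cyclic path cannot converge unless the strategies it uses are balanced. For zero-sum games of codimension 2 the same equilibrium attracts the discrete process, however ties are broken.
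- For symmetric zero-sum games with a continuum of equilibria, in which each strategy is somewhere the unique best response, attraction of all these paths by one equilibrium generically fails in every codimension above 2.

We proceed as follows. Section 2 sets up the process and treats cyclic play. Section 3 introduces balanced and conservative games. Section 4 contains the main result and examples showing the role of its hypotheses. Section 5 is devoted to zero-sum games, and Section 6 sums up. The longer proofs are collected in the appendix.

## 2 Fictitious Play

### 2.1 Notation

We treat two models at once. For a symmetric game with $n\times n$ payoff matrix $A$, in which both players make the same moves, the state space $S$ is the simplex $S_n$ and we put $M=A$. For a bimatrix game with an $n\times m$ matrix $A$ and an $m\times n$ matrix $B$ we put

$$S=S_n\times S_m,\qquad M=\begin{pmatrix}0&A\\ B&0\end{pmatrix}.$$

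The vertices of $S$ are the *pure profiles*. The set $BR(x)$ of best responses to $x$ consists of the maximizers of $y'Mx$ over $y\in S$, and $x$ is an equilibrium if $x\in BR(x)$. The game is *zero-sum* if $M'=-M$. Unless stated otherwise we assume:

**(A1)** There is a completely mixed equilibrium $x^*$.

**(A2)** $BR(x)$ is a singleton for a dense set of states $x$.

Assumption (A2) holds whenever no player has two pure strategies with identical payoff rows.

Let $T$ be the linear span of $S-S$, let $\Pi$ be the orthogonal projection onto $T$, and put

$$V=\Pi M,\qquad U=VT,\qquad E=\{x\in S: Vx=0\},\qquad d=\dim U .$$

Then $E$ is the closure of the set of completely mixed equilibria, and $d$ is its codimension in $S$. We assume $d\ge2$. Since $Vx=V(x-x^*)$, the set $VS$ is a neighbourhood of $0$ in $U$. Since $E$ meets the relative interior of $S$, the quantities $|Vx|$ and $\operatorname{dist}(x,E)$ are comparable on $S$.

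### 2.2 Continuous Fictitious Play and Cumulative Payoffs

A *CFP path* is a function

$$x(t)=\frac1t\Big(x(1)+\int_1^t b(s)\,ds\Big),\qquad t\ge1, \tag{1}$$

where $x(1)\in S$, and $b$ is measurable with $b(t)\in BR(x(t))$ for almost all $t$. Paths exist from every initial state (Hofbauer, 1995), but need not be unique.

For $u\in U$ let $br(u)$ be the set of maximizers of $y'u$ over $S$, so that $BR(x)=br(Vx)$. The *payoff path* $u(t)=tVx(t)$ solves

$$\dot u\in V\,br(u). \tag{2}$$

Conversely, every solution of (2) starting in $VS$ is a payoff path. If $u(t)$ solves (2), so does $\lambda u(t/\lambda)$ for $\lambda>0$. We call a CFP path *confined* if its payoff path is bounded, that is, if $\operatorname{dist}(x(t),E)=O(1/t)$.

For a pure profile $b$ put $v_b=Vb$ and $C_b=\{u\in U: b\in br(u)\}$. These cones and their faces form the normal fan of the projection of $S$ onto $U$. This projection is a $d$-dimensional polytope, so the cones are pointed.

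We call $b$ *active* if $\dim C_b=d$. By (A2), $br(u)=\{b\}$ in the interior of an active cone $C_b$. A *wall* is the relative interior of a $(d-1)$-dimensional cone of the fan. It separates two active cones, and $br$ is constant on it. The union of the cones of dimension at most $d-2$ is denoted by $N$.

### 2.3 Cyclic Play

A path is *cyclic* if there are times $t_0<t_1<\cdots$ tending to infinity and a periodic sequence of pure profiles $b_k\neq b_{k+1}$ such that $BR(x(t))=\{b_k\}$ on $(t_{k-1},t_k)$. The lengths of these phases obey a linear recursion, a fact exploited by Rosenmüller (1971) and Krishna and Sjöström (1998). It has the following consequence.

**Lemma 1** *Every confined cyclic path converges to a point of $E$ at rate $O(1/t)$.*

*Proof* See Section 7.1.

## 3 Incompressible Flows

### 3.1 Balanced Games

**Definition 1** *A game is* balanced *if there are weights $w_b>0$, one for each pure profile, such that*

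$$w_b\,(c-b)'Mb=w_c\,(c-b)'Mc \tag{3}$$

*whenever the pure profiles $b$ and $c$ are best responses on a common wall.*

Berger's parallel property asks that the hyperplane of indifference between two pure best responses $b$ and $c$ be parallel to $c-b$. This says $(c-b)'M(c-b)=0$, which is (3) with all weights equal to 1. As Berger notes, it holds for all zero-sum games and all bimatrix games. In the bimatrix case the fan is a product, so only one player is indifferent on a wall.

Let $\mu$ be the measure on $U$ with density $w_b$ on each active cone $C_b$.

**Lemma 2** *In a balanced game, almost every $u\in U$ is the initial point of exactly one solution $\phi_tu$, $t\ge0$, of (2). This solution lies in the interior of an active cone except at isolated times. If $\Omega\subset U$ has finite measure and $\phi_t$ maps almost all of $\Omega$ into $\Omega$, then $\phi_t$ preserves the restriction of $\mu$ to $\Omega$.*

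*Proof* See Section 7.2.

### 3.2 Energy

**Definition 2** *An* energy *is a continuous function $H$ on $U$ that is positively homogeneous of degree one, positive away from $0$, and constant along every solution of (2). A balanced game with an energy is* conservative.

In a conservative game all paths are confined. Applying this to constant paths shows that $E$ is the set of all equilibria. For zero-sum games an energy is provided by the Ljapunov function of Hofbauer (1995) and Harris (1998).

**Lemma 3** *A zero-sum game is conservative, with weights 1 and $H(u)=\max_{y\in S}(y-x^*)'u$. Here $H(Vx)=\max_{y\in S}y'Mx$ is the duality gap of $x$. If $d=2$, then cyclic paths exist, and the determinant on $U$ can be normalized so that $\det(Vx,Vy)=y'Mx$ for $x,y\in S$.*

*Proof* See Section 7.3.

### 3.3 Codimension 2

When $U$ is a plane, the convergence of cyclic paths can be decided without any assumption of balance. For Rock-Scissors-Paper games the criterion below is due to Gaunersdorfer and Hofbauer (1995).

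**Proposition 1** *Let $d=2$ and suppose that a cyclic path exists. Then all cyclic paths run through all active profiles in the same cyclic order $b_1,\dots,b_R$, and the numbers*

$$\alpha_r=(b_{r+1}-b_r)'Mb_r,\qquad \beta_r=(b_{r+1}-b_r)'Mb_{r+1}$$

*are positive.*

*(a) If $\prod\alpha_r=\prod\beta_r$, all cyclic paths converge to the same point of $E$. Otherwise none of them converges.*

*(b) If the game is balanced, then for a suitable orientation of $U$ the function equal to $w_b\det(u,v_b)$ on each active cone $C_b$ is an energy. Every nonzero solution of (2) runs periodically around one of its level curves, crossing the walls instantly.*

*Proof* See Section 7.4.

The product condition says exactly that the balance equations $w_r\alpha_r=w_{r+1}\beta_r$ between active profiles have a positive solution. The parallel property is the case $\alpha_r=\beta_r$ for all $r$. The proof also shows that (A2) is automatic when $d=2$ and a cyclic path exists, so our assumptions exclude no case in which Berger's theorem has content.

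## 4 The Main Result

Given a conservative game, fix its weights and its energy. For zero-sum games we always use those of Lemma 3.

**Definition 3** *Let $P=\{u\in U:H(u)\le1\}$. The* mean equilibrium *of a conservative game is*

$$x^\circ=\sum_{b\text{ active}}\frac{\mu(P\cap C_b)}{\mu(P)}\;b .$$

**Theorem 1** *Let $G$ be a balanced game satisfying (A1) and (A2), of any codimension $d\ge2$.*

*(a) From almost every initial state there is exactly one CFP path, and this path converges to a point of $E$ if it is confined. Every confined cyclic path converges to a point of $E$.*

*(b) If $G$ is conservative, then every cyclic path, and the path from almost every initial state, converges to an equilibrium. The point $x^\circ$ is an equilibrium. If $x(1)$ is drawn from $\{x\in S:H(Vx)\le\varepsilon\}$ with density proportional to $w_{BR(x)}$, then*

$$\lim_{\varepsilon\to0}\ \mathbb E\Big[\lim_{t\to\infty}x(t)\Big]=x^\circ .$$

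*In particular, no equilibrium other than $x^\circ$ can attract almost all paths.*

*(c) If $d=2$ and a cyclic path exists, then $G$ is conservative. Every path starting outside $E$ is cyclic and satisfies $|x(t)-x^\circ|\le\kappa/t$, where $\kappa$ depends only on $G$.*

*Proof* (a) The statement on cyclic paths is Lemma 1. The affine map $V$ sends the affine hull of $S$ onto $U$, so preimages of null sets are null. Uniqueness therefore follows from Lemma 2.

Write $b(u)$ for the best response at $u$ where it is unique, and put $F(u)=\int_0^1b(\phi_su)\,ds$. For $u=Vx(1)$, equation (1) gives

$$x(k+1)=\frac1{k+1}\Big(x(1)+\sum_{j=0}^{k-1}F(\phi_1^{\,j}u)\Big).$$

For each integer $r$, the set $\Omega_r=\{u:\sup_{t\geq 0}|\phi_tu|\le r\}$ is bounded and forward invariant. By Lemma 2, $\phi_1$ preserves the finite measure $\mu|_{\Omega_r}$. By Birkhoff's ergodic theorem, the averages of the bounded function $F$ converge almost everywhere on $\Omega_r$, to a limit $\bar x(u)$. Since $|\dot x(t)|=O(1/t)$, the whole path converges to $\bar x(u)$. This point lies in $E$ because $Vx(t)=u(t)/t\to0$.

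(b) All paths are confined, so (a) gives convergence. Each $\phi_s$ preserves $\mu|_P$, and a Birkhoff limit has the same integral as the averaged function. Hence

$$\int_P\bar x\,d\mu=\int_PF\,d\mu=\int_Pb(u)\,d\mu(u)=\mu(P)\,x^\circ .$$

As $E$ is convex, $x^\circ\in E$.

Let $\psi(u)$ be the $(\dim S-d)$-dimensional volume of the slice $S\cap V^{-1}(u)$. It is continuous and positive at $0$, because the slice $E$ meets the relative interior of $S$. By scaling, $\bar x(\varepsilon u)=\bar x(u)$. The expectation in the theorem thus equals

$$\int_P\bar x(u)\,\psi(\varepsilon u)\,d\mu(u)\Big/\int_P\psi(\varepsilon u)\,d\mu(u),$$

which tends to $x^\circ$.

(c) By Proposition 1(b) the game is conservative. Every nonzero solution of (2) is a dilate of the periodic solution on $\{H=1\}$. Let $\tau_r$ be the time this solution spends in $C_{b_r}$ during one period.

A path starting outside $E$ has periodic play with period $H(Vx(1))\sum\tau_r$, which is bounded uniformly in $x(1)$. Its average play over any full period is $\sum\tau_rb_r/\sum\tau_r$. By (1) the path stays within $\kappa/t$ of this point, and by (b) the point is $x^\circ$. □

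### 4.1 Example 1: Rescaled Zero-Sum Games

Let $\Lambda$ be a symmetric zero-sum game satisfying (A1) and (A2), and let $A=\Lambda\operatorname{diag}(\delta_1,\dots,\delta_n)$ with $\delta_i>0$. Then

$$(e_j-e_i)'Ae_i=\lambda_{ji}\delta_i,\qquad (e_j-e_i)'Ae_j=\lambda_{ji}\delta_j,$$

so $A$ is balanced with $w_i=1/\delta_i$. Its solutions of (2) are time changes of those of $\Lambda$, so $A$ is conservative and Theorem 1(b) applies. The parallel property fails as soon as $\lambda_{ji}(\delta_i-\delta_j)\ne0$ for two strategies sharing a wall.

### 4.2 Example 2: Two Copies of Rock-Scissors-Paper

Let $A$ be the block diagonal 6×6 matrix whose two blocks are the zero-sum Rock-Scissors-Paper matrix. Here $d=4$, and $E$ joins the uniform distributions on the two blocks. Playing in one block leaves the cumulative payoffs of the other block unchanged, and the largest cumulative payoff in each block stays constant.

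If the two maxima differ, only one block is ever used, and the path cycles towards the corresponding endpoint of $E$. So the limit in Theorem 1(b) can depend on the initial state. If the maxima are equal and positive, either block may be used at any time. Alternating over sufficiently fast growing intervals gives a path without a limit. So "almost every" cannot be replaced by "every", even outside $E$.

### 4.3 Example 3: Codimension 3

Consider the symmetric game with strategies $s\in\{\pm1\}^3$ and payoffs $a_{s\sigma}=s'J\sigma$, where $J\sigma=(\sigma_2,\sigma_3,-\sigma_1)$. This is a role game version of the three-player Matching Pennies game of Jordan (1993), whose cycles are analysed by Gaunersdorfer and Hofbauer (1995). The uniform distribution is an equilibrium and $d=3$. Best responses on a wall differ in one coordinate, so the parallel property holds.

The cumulative payoff of $s$ is $s'z$, where $\dot z=J\operatorname{sgn}z$. For $p,q>0$, the point $(0,p,q)$ moves in time $q$ to $J(0,q,p+q)$. The dynamics commutes with $J$, and $J^6=I$. So the path is cyclic, its phase lengths obey the Fibonacci recursion, and it does not converge. Thus confinement cannot be dropped from Theorem 1(a), even for $d=3$.

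### 4.4 Example 4: No Completely Mixed Equilibrium

The zero-sum game

$$A=\begin{bmatrix}0&0&-1&2\\0&0&2&-1\\1&-2&0&0\\-2&1&0&0\end{bmatrix}$$

violates (A1). Its equilibria form the segment from $(\frac23,\frac13,0,0)$ to $(\frac13,\frac23,0,0)$.

The columns of $A$ show that from any state with a unique best response, play follows the cycle $1,3,2,4$. After the first round, each phase of strategy 1 or 2 is twice as long as the previous such phase, and each phase of 3 or 4 is half as long as the previous such phase. The path therefore oscillates between the ends of the segment, much as in the discrete examples of Moon (2026). Hence (A1) is needed for convergence in zero-sum games, also in the 4×4 case considered in Proposition 1 of Berger (2012).

## 5 Zero-Sum Games

### 5.1 The Mean Equilibrium

Let $K$ be a proper subspace of $\mathbb R^n$ containing a positive vector, and let $F=K\cap S_n$. The set

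$$P_F=\{z\in K^\perp: z_i\le1\text{ for all }i\}$$

is a polytope. Let $c_i(F)$ be the share of its volume on which $z_i$ is the largest coordinate. These shares form the normalized *cone-volume measure* of $P_F$, a standard object of convex geometry (see Böröczky et al., 2013).

**Proposition 2** *In a zero-sum game satisfying (A1) and (A2), every cyclic path and almost every path converges to an equilibrium. In the symmetric case $x^\circ=c(E)$. In the bimatrix case $x^\circ=(c(E_1),c(E_2))$, where $E_k$ is the set of optimal strategies of player $k$.*

*Proof* Convergence follows from Lemma 3 and Theorem 1(b). In the symmetric case $\ker A$ is the span of $E$. The correspondence $Vx\mapsto Ax$ defines a linear isomorphism from $U$ onto $\operatorname{im}A=(\ker A)^\perp$, and it turns $H$ into $\max_iz_i$. This gives $x^\circ=c(E)$.

In the bimatrix case, subtract the value of the game from all entries of $A$. Then $Vx\mapsto Mx$ identifies $U$ with $E_1^\perp\times E_2^\perp$ and turns $H$ into $\max_iz^1_i+\max_jz^2_j$. Each slice of $P$ with $z^2$ fixed is a dilate of $P_{E_1}$. By Fubini's theorem the first component of $x^\circ$ is $c(E_1)$, and likewise for the second. □

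For a symmetric game with $d=2$ there is a closed formula. Number the active strategies $1,\dots,R$ in the order of play and normalize the determinant as in Lemma 3. The vertex of $P$ between $C_r$ and $C_{r+1}$ is $p_r=(v_r-v_{r+1})/a_{r+1,r}$. So $x_r^\circ$ is proportional to

$$\det(p_{r-1},p_r)=\frac{a_{r,r-1}+a_{r+1,r}+a_{r-1,r+1}}{a_{r,r-1}\;a_{r+1,r}},$$

with indices modulo $R$. For instance, the equilibria of

$$A=\begin{bmatrix}0&-1&0&1\\1&0&-1&-1\\0&1&0&-1\\-1&1&1&0\end{bmatrix}$$

form the segment from $(\frac12,0,\frac12,0)$ to $(\frac13,\frac13,0,\frac13)$. All paths starting elsewhere converge to $(\frac38,\frac14,\frac18,\frac14)$, three quarters of the way along it.

### 5.2 When One Equilibrium Attracts All Paths

We say that a game *selects* an equilibrium if all CFP paths starting outside $E$ converge to it.

Fix a subspace $K\subset\mathbb R^n$ of even codimension $d\geq2$ that contains a positive vector, and put $E=K\cap S_n$. Let $\mathcal Z$ be the linear space of skew-symmetric matrices vanishing on $K$. The symmetric zero-sum games with equilibrium set $E$ are the matrices of rank $d$ in $\mathcal Z$, and they form an open set of full measure in $\mathcal Z$. In all of these games, strategy $i$ is somewhere the unique best response if and only if $z_i$ is the unique largest coordinate of some $z\in K^\perp$. We call $E$ *irredundant* if this holds for every $i$. This implies (A2).

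**Theorem 2** *Let $E$ be irredundant, and consider the symmetric zero-sum games with equilibrium set $E$.*

*(a) If $d=2$ or $E$ is a point, all of these games select $c(E)$.*

*(b) If $d\ge4$ and $E$ is not a point, then every such game outside a finite union of proper linear subspaces of $\mathcal Z$ has a cyclic path with a limit other than $c(E)$, and selects no equilibrium.*

*Proof* See Section 7.5.

Exceptional games do occur, in every even codimension. Let $\Gamma$ be a square matrix of size $k+1$ and rank $k\geq1$, with $\Gamma'p^*=\Gamma q^*=0$ for positive probability vectors $p^*$ and $q^*$. The symmetric game

$$A=\begin{pmatrix}0&\Gamma\\-\Gamma'&0\end{pmatrix}$$

has $d=2k$, and $E$ is the irredundant segment from $(p^*,0)$ to $(0,q^*)$. For a path starting outside $E$, write $tx(t)=(X,Y)$ and let $h>0$ be its energy. Every strategy in use has cumulative payoff $h$, so

$$\frac{d}{dt}\,X'\Gamma Y=h\,(\mathbf 1'\dot X-\mathbf 1'\dot Y).$$

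Now $X'\Gamma Y=(\Gamma'X)'\Gamma^+(\Gamma Y)$, where $\Gamma^+$ is the pseudoinverse, and this is bounded because the path is confined. Hence $\mathbf 1'X-\mathbf 1'Y$ is bounded, and the game selects the midpoint of $E$. The 4×4 illustration in Berger (2012) is an instance with $k=1$.

### 5.3 Discrete Time

A *discrete fictitious play process* is a sequence in $S$ with $(t+1)x(t+1)=tx(t)+b(t)$, where $b(t)\in BR(x(t))$ is arbitrary.

**Theorem 3** *In a zero-sum game with (A1), (A2) and $d=2$, every discrete fictitious play process with $x(1)\notin E$ satisfies $|x(t)-x^\circ|\le\kappa/\sqrt t$, where $\kappa$ depends only on the game.*

*Proof* See Section 7.6.

Bounds of order $1/\sqrt t$ on the duality gap are known for generalized Rock-Scissors-Paper games (Lazarsfeld et al., 2025), and the last step of our proof is an energy argument of the same kind. The additional content of Theorem 3 is control of the motion along $E$, which the duality gap does not measure.

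## 6 Summary

We interpreted the parallel property as incompressibility and relaxed it to balance. Under (A1) and (A2), this gave convergence of almost all CFP paths in conservative games of any codimension, together with a formula for the mean limit. In codimension 2 the formula identifies Berger's equilibrium, and we found the exact condition under which cyclic paths converge. For symmetric zero-sum games with an irredundant continuum of equilibria, selection holds in codimension 2 and generically fails above it. We have not classified the exceptional games in Theorem 2(b). Nor have we determined when the mean equilibrium attracts almost all paths in higher codimension.

## 7 Appendix

### 7.1 Proof of Lemma 1

During phase $k$ the affine function $(b_{k+1}-b_k)'u(t)$ is negative, and it vanishes at $t_k$. Its slope $(b_{k+1}-b_k)'v_{b_k}$ is therefore positive, and

$$t_k-t_{k-1}=-\frac{(b_{k+1}-b_k)'u(t_{k-1})}{(b_{k+1}-b_k)'v_{b_k}} .$$

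Let $R$ be the period and put $y_j=u(t_{jR})$. It follows that $y_{j+1}=Ly_j$ for a fixed linear map $L$, and that the phase lengths in the round starting at $y_j$ are fixed linear functions of $y_j$.

The $y_j$ are bounded, so the powers of $L$ are bounded on their span. On this span the eigenvalue 1 has no nontrivial Jordan block. We can thus write $y_0=\bar y+(L-I)z$, with $z$ in the span and $L\bar y=\bar y$. Then

$$\sum_{j<k}y_j=k\bar y+(L^k-I)z=k\bar y+O(1).$$

So the $r$-th phases of the first $k$ rounds have total length $k\tau_r+O(1)$, for constants $\tau_r\ge0$. Their sum is positive because $t_k\to\infty$, and the rounds have bounded length. Hence $x(t)=\sum\tau_rb_r/\sum\tau_r+O(1/t)$. The limit lies in $E$ by confinement. □

### 7.2 Proof of Lemma 2

*Crossing a wall.* Let $W$ be a wall between active cones $C_b$ and $C_c$, and let $\nu\ne0$ be a linear functional on $U$ vanishing on $W$. If $e\neq b$ is a pure best response on $W$, then $u\mapsto(e-b)'u$ vanishes on $W$ and is negative inside $C_b$. So it is a nonzero multiple of $\nu$, and (3) gives

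$$w_e\,\nu(v_e)=w_b\,\nu(v_b). \tag{4}$$

If a solution reaches $W$ from the interior of $C_b$, then $\nu(v_b)\ne0$. By (4), all velocities permitted near the point of arrival have $\nu$-components of the same strict sign. The solution must therefore enter the interior of $C_c$ at once.

Let $O$ be the union of the interiors of the active cones. From $u\in O$ the solution is unique, and is a broken line, up to the first time $\zeta(u)\le\infty$ at which it reaches $N$. Crossings cannot accumulate earlier, since at most one occurs while the solution stays near a given point outside $N$.

*Volume.* The set $D_t=\{u\in O:\zeta(u)>t,\ \phi_tu\in O\}$ is open, and the sequence of walls crossed up to time $t$ is locally constant on it. The map $\phi_t$ is injective on $D_t$, because a broken line can be retraced from its endpoint. It is locally affine, and each crossing from $C_b$ to $C_c$ contributes the factor

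$$\xi\mapsto\xi+(v_c-v_b)\,\frac{\nu(\xi)}{\nu(v_b)}$$

to its derivative. This factor has determinant $\nu(v_c)/\nu(v_b)=w_b/w_c$. The determinants telescope, so $\phi_t$ preserves the $\mu$-measure of subsets of $D_t$.

If $\zeta(u)>t$ and $\phi_tu$ lies on a wall $W$, then for some rational $s<t$ and some $b$ we have $u\in D_s$ and $\phi_su\in W-(t-s)v_b$. Such points $u$ form a null set. Consequently, for every Borel set $Y$,

$$\mu\{u\in O:\zeta(u)>t,\ \phi_tu\in Y\}\le\mu(Y). \tag{5}$$

*Avoiding $N$.* We use a flux estimate in the manner of Aizenman (1978). Let $\gamma=\max|v_b|$ and fix $r>0$. Let $N_\varepsilon$ be the set of points of norm at most $r+\gamma r$ within distance $\gamma\varepsilon$ of $N$. Since $N$ has codimension at least 2, $\mu(N_\varepsilon)=O(\varepsilon^2)$.

Suppose $|u|\le r$ and $\zeta(u)\le r$. Choosing $j$ with $j\varepsilon<\zeta(u)\le(j+1)\varepsilon$, we get $\phi_{j\varepsilon}u\in N_\varepsilon$. By (5), the set of these $u$ has measure at most $(r/\varepsilon+1)\mu(N_\varepsilon)$, which tends to zero with $\varepsilon$. Hence $\zeta=\infty$ almost everywhere.

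Finally let $\Omega$ be as in the lemma and let $Y\subset\Omega$. By (5), $\mu(\Omega\cap\phi_t^{-1}Y)\le\mu(Y)$, and the same holds with $\Omega\setminus Y$ in place of $Y$. The left-hand sides add up to $\mu(\Omega)$, so both inequalities are equalities. □

### 7.3 Proof of Lemma 3

Skew-symmetry gives (3) with weights 1. Since $Vx^*=0$, the number $y'Mx^*$ does not depend on $y\in S$, so it equals $x^{*\prime}Mx^*=0$. Therefore, for $x,y\in S$,

$$y'Mx=(y-x^*)'Vx=-(x-x^*)'Vy. \tag{6}$$

This identifies $H(Vx)$ as the duality gap. For $u\ne0$, taking $y=x^*+\delta u$ with small $\delta>0$ shows $H(u)>0$.

Along a solution of (2), $H(u(t))$ is Lipschitz. At almost every $t$ it is differentiable and $\dot u=Vb$ with $b\in br(u(t))$. The function $s\mapsto H(u(s))-(b-x^*)'u(s)$ is nonnegative and vanishes at $t$. So the derivative of $H(u(t))$ is $(b-x^*)'Vb=b'Mb=0$.

By (6), $y'Mx$ depends only on $Vx$ and $Vy$, and it defines a nonzero alternating bilinear form on $U$. For $d=2$ we take this form as the determinant. Then $\det(u,\dot u)=H(u)$ is a positive constant along any nonzero solution. Its polar angle thus increases at a rate bounded between two positive constants, and the corresponding path is cyclic. □

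### 7.4 Proof of Proposition 1

The fan consists of $R\ge3$ sectors with angles less than $\pi$. In each phase of a cyclic path after the first, the payoff path is a segment that runs through the interior of a sector and has both ends on its boundary. Such a segment joins nonzero points of the two bounding rays. The path therefore traverses all sectors in turn, in a fixed direction, which we declare counterclockwise. In particular the best response is unique inside every sector, which is (A2).

Write $C_r$ and $v_r$ for $C_{b_r}$ and $v_{b_r}$. The segment in $C_r$ has direction $v_r$, so $\det(u,v_r)>0$ on $C_r\setminus\{0\}$. Hence all cyclic paths turn the same way.

Let $p_r$ be the point where the payoff path leaves $C_r$. The functionals $\det(p_r,\cdot)$ and $(b_{r+1}-b_r)'$ vanish on the same ray and are positive inside $C_{r+1}$. So

$$\det(p_r,u)=\lambda_r\,(b_{r+1}-b_r)'u\qquad\text{with }\lambda_r>0 .$$

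Taking $u=v_r$ and $u=v_{r+1}$ shows $\alpha_r,\beta_r>0$. Since $p_{r+1}-p_r$ is parallel to $v_{r+1}$, we also get $\lambda_{r+1}\alpha_{r+1}=\lambda_r\beta_r$. One round therefore multiplies the payoff vector and all phase lengths by $\rho=\prod\beta_r/\prod\alpha_r$.

(a) If $\rho=1$, all cyclic payoff paths are eventually periodic and are dilates of one another. The CFP paths then have a common limit in $E$. The case $\rho<1$ contradicts $t_k\to\infty$. If $\rho>1$, the switching times grow by the factor $\rho$ per round asymptotically. Then $Vx(t)=u(t)/t$ has a nonzero accumulation point on each of the $R$ rays, and $x(t)$ does not converge.

(b) The function $H$ in the statement is positive away from $0$ and homogeneous. It is continuous by (4), applied with $\nu=\det(p_r,\cdot)$. Again by (4), every solution that is on a wall crosses it instantly and counterclockwise. Inside $C_r$ the derivative of $H$ is $w_{b_r}\det(v_r,v_r)=0$. So $H$ is constant while $u\ne0$, and by continuity no solution reaches or leaves $0$. Nonzero solutions go round the polygons $\{H=\text{const}\}$. □

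### 7.5 Proof of Theorem 2

Part (a) follows from Lemma 3, Theorem 1 and Proposition 2. For (b) we construct one periodic path by a variational principle and show that its limit generically differs from $c(E)$.

A *word* is a finite sequence of strategies $i_1,\dots,i_\ell$ with durations $\tau_r\ge0$ whose *frequency vector* $x=\sum\tau_re_{i_r}$ lies in $E$. Its *action* is

$$Q=\sum_{s<r}\tau_r\tau_s\,a_{i_ri_s}.$$

The next lemma translates the dual action principle of Clarke (1979), in the form given to it for polytopes by Haim-Kislev (2019), into the language of games. We include a short proof.

**Lemma 4** *For a symmetric zero-sum game with equilibrium set $E$, the action has a positive maximum, attained by a word listing each strategy exactly once. Some CFP path starting outside $E$ repeats this word periodically, with all durations multiplied by a common factor.*

*Proof* If $i_r=i_s$, transferring duration between positions $r$ and $s$ preserves $x$. It changes $Q$ affinely, because $a_{ii}=0$. So one of the two entries can be deleted without lowering $Q$. By compactness, the maximum is attained by a word listing each strategy once, possibly with some durations zero.

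To see that the maximum is positive, take a word with frequency vector $x^*$ in which two strategies with $a_{ij}\ne0$ are adjacent. Exchanging them changes $Q$, and reversing a word changes the sign of $Q$.

Pad the maximizing word by inserting all $n$ strategies with duration zero at its start, at its end, and between any two entries. It remains a maximizer. Put $X_r=\sum_{s\le r}\tau_se_{i_s}$. From $Ax=0$ and skew-symmetry we get $\partial Q/\partial\tau_r=2(AX_r)_{i_r}$. The constraints $Ax=0$, $\sum\tau_r=1$ and $\tau\ge0$ are linear, so there are Kuhn–Tucker multipliers $y\in\mathbb R^n$ and $h\in\mathbb R$ with

$$\big(A(X_r+y)\big)_{i_r}\le h,\qquad\text{with equality if }\tau_r>0 .$$

Multiplying by $\tau_r$ and summing gives $h=Q+x'Ay=Q>0$.

Because of the padding, all coordinates of $A(X+y)$ are at most $h$ at every corner $X=X_r$, and hence on the segments between corners. On each segment the coordinate of the strategy in use is constant and equals $h$.

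Choose $\varepsilon>0$ and $x(1)\in S_n$ with $Ax(1)=\varepsilon Ay$. Since $Ax=0$, repeating the word with durations $\varepsilon\tau_r$ gives a CFP path. Its energy is $\varepsilon h>0$. □

We also need a fact about the edge lines of a closed polygon.

**Lemma 5** *Let $d\ge4$ and $n\ge d+2$. Let $f_0,f_1,\dots,f_n=f_0$ span $\mathbb R^{d+1}$, and suppose that the $n$ bivectors $L_i=f_{i-1}\wedge f_i$ are pairwise linearly independent. Then the $L_i$ span a space of dimension at least $d+2$.*

*Proof* Suppose that the dimension is at most $d+1$. Put $Y_j=\operatorname{span}(f_0,\dots,f_j)$, and let $J$ be the set of $j\in\{1,\dots,n\}$ with $f_j\notin Y_{j-1}$. Then $|J|=d$, $1\in J$ and $n\notin J$.

Let $j\in J$. The bivectors $L_1,\dots,L_{j-1}$ lie in $\bigwedge^2Y_{j-1}$ and $L_j$ does not, so $L_j$ is outside the span of its predecessors. The same is true of $L_{j+1}$. Indeed, if $L_{j+1}=\eta+\gamma L_j$ with $\eta\in\bigwedge^2Y_{j-1}$, then wedging with $f_j$ gives $\eta\wedge f_j=0$. This forces $\eta=0$, contrary to pairwise independence.

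Hence $J\cup(J+1)$ has at most $d+1$ elements, and so $J=\{1,\dots,d\}$. The argument applies from any starting index. Thus, with indices modulo $n$, any $d+1$ consecutive $f_i$ form a basis of $\mathbb R^{d+1}$, and any $d+1$ consecutive $L_i$ form a basis of the span of all $L_i$.

It follows that $\sum_{i=1}^{d+2}\gamma_iL_i=0$ with $\gamma_1\gamma_{d+2}\ne0$. Expand this relation using the basis $f_1,\dots,f_{d+1}$. For $3\le i\le d$, the term $f_1\wedge f_i$ can come only from $L_1$. For $2\le i\le d-1$, the term $f_i\wedge f_{d+1}$ can come only from $L_{d+2}$. Therefore

$$f_0\in\operatorname{span}(f_1,f_2,f_{d+1}),\qquad f_{d+2}\in\operatorname{span}(f_1,f_d,f_{d+1}).$$

Both statements remain true when all indices are shifted. Shift the second one down by 1. The linear relation among $f_0,\dots,f_{d+1}$ is unique up to a factor, so its support lies in

$$\{0,1,2,d+1\}\cap\{0,d-1,d,d+1\}=\{0,d+1\},$$

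where we used $d\ge4$. So $f_{d+1}$ is a multiple of $f_0$, and likewise $f_{d+2}$ is a multiple of $f_1$. Then $L_{d+2}$ is a multiple of $L_1$, a contradiction. □

We now prove (b). As $E$ is not a point, $n\ge d+2$. Let $z_1,\dots,z_n\in\mathbb R^d$ be the columns of a $d\times n$ matrix with kernel $K$. The elements of $\mathcal Z$ are the matrices $a_{ij}=\omega(z_i,z_j)$, where $\omega$ ranges over all alternating forms on $\mathbb R^d$. Put $x=c(E)$, which is completely mixed by irredundance, and put $K_0=\{y\in K:\sum y_i=0\}$.

Consider an ordering $\sigma$ of the strategies, and relabel them so that it reads $1,\dots,n$. Put $p_i=\sum_{j\le i}x_jz_j$, so that $p_0=p_n=0$. Regard the action of this ordering as a function on $E$. Its value at $x$ is $\sum x_i\,\omega(z_i,p_i)$, and its derivative at $x$ in the direction $y$ is $2\sum y_i\,\omega(z_i,p_i)$.

Call $\sigma$ *relevant* if $\sum x_i\,p_i\wedge z_i\ne0$. For relevant $\sigma$, let $\mathcal Z_\sigma$ be the linear subspace of $\mathcal Z$ on which this derivative vanishes for all $y\in K_0$.

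We claim that $\mathcal Z_\sigma\ne\mathcal Z$. Otherwise $\sum y_i\,p_i\wedge z_i=0$ for all $y\in K_0$. Put $f_i=e_0+p_i\in\mathbb Re_0\oplus\mathbb R^d$. These vectors span the whole space, and

$$L_i=f_{i-1}\wedge f_i=x_i\,(e_0\wedge z_i+p_i\wedge z_i).$$

Consider the space of all $y$ with $\sum y_iL_i/x_i=0$. It lies in $K$, it contains $K_0$, and by relevance it does not contain $x$. So it equals $K_0$, and the $L_i$ span a space of dimension $n-\dim K_0=d+1$. A nonzero vector of $K_0$ with at most two nonzero entries would give $z_i=z_j$ for some $i\ne j$, which irredundance excludes. So the $L_i$ are pairwise independent. This contradicts Lemma 5 and proves the claim.

Now let $A\in\mathcal Z$ have rank $d$. Assume that $A$ lies in none of the subspaces $\mathcal Z_\sigma$, and that $a_{ij}\ne0$ whenever $z_i$ and $z_j$ are linearly independent. These conditions exclude finitely many proper subspaces.

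The path of Lemma 4 converges to the frequency vector of its word. Suppose that this vector is $x=c(E)$. The ordering $\sigma$ of the word is then relevant, since the action is positive. Moreover $x$ is a maximizer in the relative interior of $E$, so $A\in\mathcal Z_\sigma$. This was excluded, and so the limit differs from $c(E)$. By Theorem 1(b) and Proposition 2, only $c(E)$ could be selected. Hence no equilibrium is selected.

It remains to check that the path is cyclic, that is, that best responses are unique between switches. Suppose $j\neq i$ ties with $i$ at an interior time of a phase in which $i$ is played. The difference of their cumulative payoffs is affine and nonpositive during the phase, so it vanishes identically and $a_{ji}=0$. Then $z_i$ and $z_j$ are linearly dependent.

The vectors of $K^\perp$ have the form $(\lambda(z_1),\dots,\lambda(z_n))$ with $\lambda$ linear, and each nonzero one has a positive maximum. By irredundance, $z_j$ must therefore be a negative multiple of $z_i$. But then the cumulative payoffs of $i$ and $j$ have opposite signs and cannot both equal the positive energy. □

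### 7.6 Proof of Theorem 3

Below, $\kappa$ denotes various constants depending only on the game. Normalize the determinant as in Lemma 3, so that $H(u)=\max_{y\in S}\det(u,Vy)$. On the sector $C_r$, $H$ equals the linear function $H_r(u)=\det(u,v_r)$. Put $u_t=tVx(t)$ and $h_t=H(u_t)$. Then $u_{t+1}=u_t+Vb(t)$ and $h_1>0$.

*A potential for the frequencies.* Let $p_r$ be the vertices of $\{H=1\}$, with $p_r-p_{r-1}=\tau_rv_r$. The proof of Theorem 1(c) gives $\sum\tau_r(b_r-x^\circ)=0$. We may thus define $\Phi:U\to T$ by

$$\Phi(p_r)=\sum_{j\le r}\tau_j(b_j-x^\circ),$$

extended linearly on each sector. The linear map $\Phi_r$ that agrees with $\Phi$ on $C_r$ satisfies $\Phi_r(v_r)=b_r-x^\circ$. For all $u$ and $r$,

$$|(\Phi-\Phi_r)(u)|\le\kappa\,(H-H_r)(u). \tag{7}$$

Indeed, both sides vanish at $p_{r-1}$ and $p_r$, and the right-hand side is positive at the other vertices. The inequality extends from the vertices to the sectors by linearity and the triangle inequality.

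*One step.* Suppose $u_t\ne0$. Choose $r$ so that $u_t$ lies inside $C_r$ or on the wall through which $C_r$ is entered. With $b=b(t)$,

$$h_{t+1}-h_t=(H-H_r)(u_{t+1})+H_r(Vb),$$

$$\Phi(u_{t+1})-\Phi(u_t)-(b-x^\circ)=(\Phi-\Phi_r)(u_{t+1})+\big[\Phi_r(Vb)-(b-x^\circ)\big].$$

For $b=b_r$ the last terms of both lines vanish. For any other pure best response $b$ on the entry wall we have

$$H_r(Vb)=b_r'Mb=(b_r-b)'v_r>0,$$

because $(b_r-b)'$ vanishes on that wall and is positive inside $C_r$, into which $v_r$ points.

So the norm of the bracket is at most $\kappa H_r(Vb)$, first for pure and then for mixed best responses. It follows that $h_t$ is nondecreasing, so $u_t$ never vanishes. Together with (7) we obtain

$$|\Phi(u_{t+1})-\Phi(u_t)-(b(t)-x^\circ)|\le\kappa\,(h_{t+1}-h_t).$$

Summing, and using $|\Phi|\le\kappa H$, gives

$$t\,|x(t)-x^\circ|\le\kappa\,(1+h_t). \tag{8}$$

*Growth of the energy.* Call step $t$ *turning* if the half-open segment $[u_t,u_{t+1})$ meets a wall. A turning step raises $h_t$ by at most $\kappa$, and the other steps leave it unchanged.

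Since $\det(u_t,u_{t+1})=h_t>0$ and the steps have bounded length, the polar angle increases strictly along each step, by at most $\kappa/h_t$. If $t<t'$ are successive turning steps, the angle gained between $u_t$ and $u_{t'+1}$ is at least the smallest sector angle. As $h$ is nondecreasing, this gives $h_t\le\kappa(t'-t)$.

The last turning step before a time $s$ has $h_t\le\kappa s$. So the sum of $h_t$ over all turning steps before $s$ is at most $\kappa s$. Each turning step raises $h_t^2$ by at most $\kappa(h_t+1)$, and therefore $h_s^2\le\kappa s$. Inserting this in (8) proves the theorem. □
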